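# Localized Perceptron without Labels: Attribute-Efficient Learning of Halfspaces from Class-Biased Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning of halfspaces in $\mathbb R^d$ from a single *unlabeled* sample in which one class is over-represented. Instances are drawn from an unknown log-concave distribution and recorded at a rate that depends on their class, and an adversary may alter the rates on a set of mass $\nu$. The learner sees only the recorded instances. We show that any fixed difference between two positive rates suffices to learn the halfspace to error $\epsilon$ in polynomial time, with the optimal noise tolerance $\nu=\Omega(\epsilon)$. No margin, symmetry, independence or parametric form is assumed. If the halfspace is $s$-sparse and the distribution is well-conditioned, the sample complexity is $O\big((s^{O(1)}+\frac s\epsilon)\log d\big)$, whose dependence on $\epsilon$ cannot be improved even with labels. The algorithm obtains a warm start from random contractions of cumulant tensors, using the recently proved Kannan–Lovász–Simonovits inequality, and then runs a localized Perceptron that generates its own labels. The degree of the polynomial must depend on the bias: if the rates differ by $\beta$, statistical query algorithms have complexity $d^{\Omega(1/\beta)}$.

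## 1 Introduction

Data are seldom collected impartially. People with an undiagnosed condition may visit a clinic more often than others, so its records over-represent a class that nobody has labeled. Such bias is usually treated as a nuisance. It also carries information about the class, and unlike a label it costs nothing.

Our starting point is a feature of the localized Perceptron of Shen [She21], which learns $s$-sparse homogeneous halfspaces under isotropic log-concave marginals with adversarial noise. That algorithm samples on one side of its current hyperplane, and its "semi-random" gradient is $x\cdot\mathbf 1\{y=-1\}$. Instances of the other class never move the iterate. The label thus acts only as a filter, which passes one class at rate $1$ and the other at rate $0$. This suggests a question: *if the data have already passed through such a filter, even one with rates 51% and 49%, can the halfspace be learned efficiently with no labels at all?*

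The difficulty is that the learner never sees the unfiltered distribution. If that distribution were known to be centered, the sample mean would be correlated with the target, as in the averaging initialization of [She21]. But centering requires unbiased data. For an unknown log-concave distribution, a shift in the mean, or in any fixed number of moments, may belong to the distribution and not to the filter. The support gives no clue either, since both classes are present and no gap separates them. What remains is a small jump of an otherwise unknown $d$-dimensional density.

The efficient algorithms that we know of for a single unlabeled sample require part of the space to be deleted outright, and use a product or parametric form of the distribution. Table 1 gives a comparison.

**Table 1.** Polynomial-time learners of halfspaces. The bias and the class masses are treated as constants.

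| Work | Observed data | Marginal | Sample complexity | Adversarial noise |
|---|---|---|---|---|
| [She21] | instances and queried labels | isotropic log-concave | $\tilde O(\frac s\epsilon\,\mathrm{polylog}\,d)$ | $\nu=\Omega(\epsilon)$ |
| [CV23] | unlabeled, a band deleted | affine image of a symmetric log-concave product | $\mathrm{poly}(d/\epsilon)$ | none |
| [LMZ24] | unlabeled, one class deleted | Gaussian | $\mathrm{poly}(d/\epsilon)$ | none |
| **Theorem 1** | unlabeled, unequal rates | any log-concave | $d^{O(1)}+\tilde O(\frac d\epsilon)$ | $\nu=\Omega(\epsilon)$ |
| **Theorem 2** | unlabeled, unequal rates | well-conditioned log-concave | $O((s^{O(1)}+\frac s\epsilon)\log d)$ | $\nu=\Omega(\epsilon)$ |

### 1.1 Main results

Let $\mu$ be a log-concave distribution with a density on $\mathbb R^d$, where $d\ge2$. An instance $x\sim\mu$ is recorded with probability $\omega(x)\in[0,1]$. The learner receives independent draws from
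$$Q(dx)=\omega(x)\,\mu(dx)/Z,\qquad Z=\mathbb E_\mu\,\omega .$$
It knows neither $\mu$ nor $\omega$. The target is $\mathrm{sign}(\ell^*)$, where $\ell^*(x)=u\cdot x-t$, $\|u\|=1$ and $\|u\|_0\le s$. The error of an affine function $\ell$ is $\mathrm{err}(\ell)=\mu(\mathrm{sign}\,\ell\ne\mathrm{sign}\,\ell^*)$. Throughout, $\gamma\in(0,\frac12]$ is a known constant, which may be arbitrarily small.

**Assumption 1.** The mean of $\mu$ has norm at most $1/\gamma$, and $\gamma I\preceq\mathrm{Cov}(\mu)\preceq I/\gamma$.

**Assumption 2.** Both classes have $\mu$-mass at least $\gamma$. There are unknown rates $\omega_+,\omega_-\in[0,1]$ with $\omega_+-\omega_-\ge\gamma$ such that $\mathbb E_\mu|\omega-\omega^*|\le\nu$, where $\omega^*$ equals $\omega_+$ on $\{\ell^*\ge0\}$ and $\omega_-$ elsewhere.

Assumption 2 holds, for example, if the rate is determined by a label that disagrees with a balanced target with probability at most $\nu$. This is the adversarial noise model.

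**Assumption 3.** One of the following holds, and the learner knows which.

- (a) $\omega_-\ge\gamma$.
- (b) Every one-dimensional marginal of $\mu$, scaled to variance one, has an absolutely continuous density $q$ with Fisher information $\int q'^2/q\le1/\gamma$.

Case (a) is our main interest and asks nothing more of $\mu$. Case (b) allows one class to be missing entirely. Without Assumption 3 the target need not be identifiable, and we return a polynomial-size list instead.

**Theorem 1 (Informal).** *Under Assumptions 2 and 3 with $\nu\le O(\epsilon)$, a polynomial-time algorithm finds a halfspace of error at most $\epsilon$ from $d^{O(1)}+\tilde O(d/\epsilon)$ unlabeled samples.*

Assumption 1 is needed only for attribute efficiency, because whitening destroys sparsity.

**Theorem 2 (Informal).** *If Assumption 1 also holds, then $O\big((s^{O(1)}+s/\epsilon)\log d\big)$ unlabeled samples suffice.*

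The exponents depend on $\gamma$. They are large, and we do not optimize them. Some such dependence is unavoidable for statistical query algorithms.

**Theorem 3 (Informal).** *If the two rates differ by $\beta$, statistical query algorithms have complexity $d^{\Omega(1/\beta)}$, even when $\nu=0$.*

### 1.2 Overview of our techniques

We keep the two-stage design of [ZSA20, She21], an initialization followed by localized refinement, and replace both stages.

**1) The target is spanned by its own cumulants.** Let $\kappa_n$ be the $n$th cumulant tensor of $Q$. Since the density of $\ell^*(x)$ jumps at zero, there is a polynomial $f$ of constant degree with $\mathbb Ef'(\ell^*)=\Omega(1)$ and $\mathbb Ef(\ell^*)^2$ as small as we like. The cumulant expansion of $\mathbb E[xf(\ell^*)]$ then shows that $\kappa_2u$ is close to a bounded combination of the vectors $\kappa_{j+1}[u^{\otimes j}]$, $j\ge2$.

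**2) These vectors can be guessed without knowing $u$.** The Kannan–Lovász–Simonovits (KLS) inequality bounds the Frobenius norm of $\kappa_{j+1}[v]$ for every unit $v$, even though $Q$ is not log-concave. Contracting $\kappa_{j+1}$ with a Gaussian tensor therefore reveals, with inverse polynomial probability, a subspace of constant dimension that nearly contains $\kappa_{j+1}[u^{\otimes j}]$. Searching these subspaces gives a polynomial-size list of candidates. A log-concave density cannot jump across a hyperplane with substantial mass on both sides, and this lets us recognize a good candidate.

**3) A Perceptron that generates its own labels.** Given the current hypothesis $\ell$ and a band width $b$, we label an instance $+1$ if $|\ell(x)|\le b$ and $-1$ if $b<|\ell(x)|\le2b$. These labels cancel on each side of the hyperplane, so the unknown continuous part of the density has no first-order effect. The jump does not cancel, and it gives the expected update a correlation of order $\|\ell-\ell^*\|^2$ with $\ell^*-\ell$.

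### 1.3 Related works

Localization for adversarial noise is due to [ABL17]. With labels, general halfspaces under log-concave marginals were treated recently in [DKM26, Zhe26]. A classifier can also be trained from *two* unlabeled samples with different class proportions [LNMS19]. We have only one, and log-concavity takes the place of the second.

The closest problems are unsupervised learning with a margin and estimation under unknown truncation. Cao and Vempala [CV23] recover a band deleted from one component of a symmetric log-concave product, after an unknown affine map. Their running time is polynomial in the inverse mass of the band as well. Unknown truncation was studied in [KTZ19]. Lee, Mehrotra and Zampetakis [LMZ24] learn a halfspace from positive examples of an unknown Gaussian using third moments, and [LSSW26] obtains optimal sample complexity for estimating such a truncated Gaussian.

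Several of our tools are borrowed. Locating a jump with an odd filter is classical edge detection [Can86]. The cumulant expansion appears in [Bar86], and random contraction is a rounding device from tensor decomposition [BKS15, MSS16]. Iterating the Poincaré inequality to control moment tensors goes back to [KS17, LL22]. Dimension-free cumulant bounds for log-concave laws are in [BKL26]. In [DKM26], isoperimetry is used to find directions in which a log-concave law and a conditioned version of it differ, given samples from both. Our lower bound uses the hidden-direction construction of [DKS17] and moment matching by duality, as in [DKPZ21].

**Roadmap.** Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the guarantees and derives the main theorem from those of the subroutines. Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

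Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between occurrences. We take $\epsilon,\delta\in(0,\frac12)$ and always assume $\nu\le\gamma^2/2$. Then $\gamma^2/2\le Z\le1$, so $Q\le C\mu$.

We identify $\ell(x)=w\cdot x+a$ with the vector $(w,a)\in\mathbb R^{d+1}$, and write $\nabla\ell=w$ and $\tilde x=(x,1)$. Unmarked norms are Euclidean for vectors and spectral for matrices. The unit balls of the $\ell_2$- and $\ell_\infty$-norms are $\mathbb B_2$ and $\mathbb B_\infty$. The operation $\mathcal H_s$ keeps the offset and the $s$ weights of largest magnitude. We call $\ell$ *$\gamma'$-balanced* if both of its sides have $\mu$-mass at least $\gamma'$. The standard normal density is $\varphi$.

Let $\psi(z)=1$ for $|z|\le1$, $\psi(z)=-1$ for $1<|z|\le2$, and $\psi(z)=0$ otherwise. Its integral $\Psi(z)=\int_0^z\psi$ is odd, $1$-Lipschitz and supported on $[-2,2]$. Moreover $0\le\Psi\le1$ on $[0,2]$, $\Psi(z)=z$ on $[-1,1]$, and $\int_0^2\Psi=1$. The *edge score* and the expected Perceptron update are
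$$S_b(\ell)=\frac1b\,\mathbb E_Q\,\Psi\big(\ell(x)/b\big),\qquad G_b(\ell)=\mathbb E_Q\big[\psi(\ell(x)/b)\,\tilde x\big].$$

The symmetric tensors $\kappa_n$ are defined by
$$\Lambda_Q(\lambda):=\log\mathbb E_Qe^{\lambda\cdot x}=\sum_{n\ge1}\frac{\langle\kappa_n,\lambda^{\otimes n}\rangle}{n!}.$$
For a symmetric tensor $T$, we write $T[U]$ for its contraction with a tensor $U$ of lower order, and $\|T\|_\infty$ for its largest absolute entry. We set $\|T\|_\flat=\max_{\|v\|=1}\|T[v]\|_F$, which is the spectral norm of a flattening of $T$.

Under Assumptions 1 and 2, Chebyshev's inequality gives $|t|\le2/\gamma$. The marginals of $Q$ in unit directions have bounded densities and second moments, so
$$\|\kappa_1\|\le C,\qquad cI\preceq\kappa_2\preceq CI.\tag{2.1}$$

We estimate expectations by the coordinatewise median of means. For $N$ coordinates of variance at most $V$, it achieves $\ell_\infty$-error $\eta$ with probability $1-\delta$ from $O\big((1+V/\eta^2)\log(N/\delta)\big)$ samples. As in [She21], solving an explicit convex program counts as a polynomial-time step.

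We use the following theorem, formerly the KLS conjecture. It was proved by Bizeul, Klartag and Lehec [BKL26] and by Song and Zhang; see also [BK26].

**Theorem 4 ([BKL26]).** *There is a universal constant $C_{\rm KLS}$ such that every log-concave distribution $\mu$ on $\mathbb R^d$ and every locally Lipschitz $F\in L^2(\mu)$ satisfy*
$$\mathrm{Var}_\mu F\le C_{\rm KLS}\,\|\mathrm{Cov}(\mu)\|\;\mathbb E_\mu\|\nabla F\|^2 .$$

## 3 Main Algorithm

Algorithm 1 produces candidates, selects one, and refines it. Each subroutine draws fresh samples. The parameters $\rho,\zeta,m,A,\sigma,h,c_2,r_0,B,\alpha,\theta$ are constants depending only on $\gamma$, and are fixed in the analysis.

> **Algorithm 1: Main algorithm** $(\epsilon,\delta,s)$
>
> 1. $\mathcal L\leftarrow$ Initialize$(\delta/3,s)$.
> 2. $\ell_0\leftarrow$ Select$(\mathcal L,\delta/3)$.
> 3. Return Refine$(\ell_0,\epsilon,\delta/3,s)$.
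>
> In *list mode*, skip Step 2, run Refine from every member of $\mathcal L$ on the same samples, and return all the outputs.

With few samples the cumulants can be estimated only entrywise, and the estimates may have large $\|\cdot\|_\flat$. Step 2 of Initialize repairs this. Step 3 guesses the vectors $T_j[u^{\otimes j}]$, and Step 4 solves for $u$.

> **Algorithm 2: Initialize** $(\delta',s)$
>
> Put $\eta=\zeta/(3mA\,s^{(m+1)/2})$, $\ \xi=\zeta/(m(\sigma+4A))$ and $L=3\sigma\sqrt{2\ln(2d)}/\xi$.
>
> 1. Compute estimates $\hat\kappa_2,\dots,\hat\kappa_{m+1}$ with entrywise error at most $\eta$, with failure probability $\delta'/2$.
> 2. For $j=2,\dots,m$, find a symmetric tensor $T_j$ with $\|T_j-\hat\kappa_{j+1}\|_\infty\le\eta$ and $\|T_j\|_\flat\le\sigma$.
> 3. For $j=2,\dots,m$, start with $N_j=\emptyset$ and repeat $\lceil2\ln(2m/\delta')/\varphi(L+1)\rceil$ times:
>    - Draw a tensor $\Gamma$ of order $j-1$ with independent standard normal entries.
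>    - Let $V$ be the span of the eigenvectors of $T_j[\Gamma]/L$ whose eigenvalues exceed $2\xi$ in absolute value.
>    - If $\dim V\le\sigma^2/\xi^2$, add a $\xi$-net of $V\cap\sigma\mathbb B_2$ to $N_j$.
> 4. For every $v=\sum_ja_j'v_j$ with $v_j\in N_j$ and $a'_j\in\xi\mathbb Z\cap[-A,A]$, look for $w$ such that
> $$\|w\|_1\le\sqrt s,\qquad\hat\kappa_2w+v\in2\zeta\,\mathbb B_2+(\zeta/\sqrt s)\,\mathbb B_\infty.\tag{3.1}$$
> 5. Return the functions $w\cdot x/\|w\|-\tau$, for all nonzero $w$ found and all $\tau\in\frac\rho2\mathbb Z\cap[-\frac2\gamma,\frac2\gamma]$.

The edge score can be large at the boundary of the support of $\mu$ as well as at the target. Select therefore first discards unbalanced candidates.

> **Algorithm 3: Select** $(\mathcal L,\delta')$
>
> 1. For all $\ell\in\mathcal L$, estimate $Q(\ell\ge0)$ within $\gamma^2/4$ and $S_h(\ell)$ within $c_2$, with total failure probability $\delta'$.
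> 2. In case (a) of Assumption 3, discard each $\ell$ that has a side of estimated mass below $\gamma^2/2$.
> 3. Return the remaining $\ell$ with the largest estimated score.

Refine is a mini-batch Perceptron with labels $\psi(\ell(x)/b)$ and a shrinking band. Its constraint set fixes the scale of the iterate and provides attribute efficiency. A run that meets an empty constraint set is abandoned.

> **Algorithm 4: Refine** $(\ell_0,\epsilon,\delta',s)$
>
> Put $w_0=\nabla\ell_0$ and $r_k=(1-\theta)^kr_0$. Let $K$ be the least $k$ with $r_k\le c\epsilon$, for a sufficiently small constant $c$.
>
> 1. For $k=0,\dots,K-1$:
>    - From fresh samples, compute an estimate $\hat G_k$ of $G_{Br_k}(\ell_k)$ with $\ell_\infty$-error at most $\theta^2r_k/(8\sqrt s)$, with failure probability $2^{k-K}\delta'$.
>    - Let $\ell_{k+1}$ be the Euclidean projection of $\ell_k+\alpha\hat G_k$ onto
> $$\mathcal K_k=\{\ell:\ \nabla\ell\cdot w_0=1,\ \|\ell-\mathcal H_s(\ell_k)\|_1\le4\sqrt s\,r_k\}.$$
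> 2. Return $\mathcal H_s(\ell_K)$.

## 4 Performance Guarantee

The following is the formal version of Theorem 2.

**Theorem 5 (Main result).** *For every $\gamma$ there are $c_0,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and $\nu\le c_0\epsilon$.*

1. *Under Assumption 3, with probability $1-\delta$, Algorithm 1 returns an $s$-sparse halfspace of error at most $\epsilon$.*
2. *Without Assumption 3, with probability $1-\delta$, the list mode returns at most $(d\log\frac2\delta)^C$ halfspaces, one of which is $s$-sparse and has error at most $\epsilon$.*

*In both cases the algorithm uses no labels, at most $C(s^C+s/\epsilon)\log(d/\delta)$ samples, and time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$.*

**Remark 6 (Optimality).** Labeled examples can be filtered to simulate $Q$. Hence the lower bound $\Omega(s/\epsilon)$ for supervised learning under spherically symmetric marginals [Lon95] applies here too. Two targets that disagree on mass $\nu$ can produce the same $Q$, so the noise tolerance is optimal up to a constant factor. The term $s^C$ is purely computational: it disappears if Initialize is replaced by an exhaustive net of size $(Cd)^s$.

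**Remark 7 (Role of Theorem 4).** Theorem 4 enters only through the value of $\sigma$ in Lemma 16. With Klartag's earlier bound $O(\log d)$ in place of $C_{\rm KLS}$ [Kla23], the same proof gives $\sigma=\mathrm{polylog}(d)$ and quasi-polynomial running time.

For non-sparse halfspaces, Assumption 1 can be dropped. This gives Theorem 1.

**Corollary 8.** *Let $\mu$ be any log-concave distribution with a density. Under Assumptions 2 and 3 with $\nu\le c\epsilon$, a halfspace of error at most $\epsilon$ can be found with probability $1-\delta$ in polynomial time, from $(d\log\frac2\delta)^C+C\frac d\epsilon\log\frac d\delta$ samples.*

*Proof.* Center and whiten the data by the empirical mean and covariance of a preliminary sample from $Q$. Up to an orthogonal map, the result does not depend on the original affine coordinates. So we may analyze it in coordinates where $\mu$ is isotropic.

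There (2.1) holds and the coordinates have subexponential tails under $Q$. Thus $\mathrm{poly}(d,\log\frac1\delta)$ samples give $\kappa_1$ and $\kappa_2$ up to a small constant in norm, with probability $1-\delta/2$. The transformed $\mu$ then satisfies Assumption 1 with a smaller constant in place of $\gamma$. Assumptions 2 and 3 are affinely invariant, and we apply Theorem 5 with $s=d$. ∎

### 4.1 Implications to learning from one class

We return to the information that the semi-random gradient of [She21] uses: the instances carrying one label, say $+1$.

**Corollary 9.** *Let $(x,y)$ have a log-concave marginal satisfying Assumption 1. Let $\ell^*$ be $\gamma$-balanced, with $\Pr(y\ne\mathrm{sign}\,\ell^*(x))\le c_0\epsilon$. Suppose that each label is further flipped independently with probability $\eta_0\le(1-\gamma)/2$, and that the learner sees only instances whose final label is $+1$. Then Part 2 of Theorem 5 applies. Part 1 applies if $\eta_0\ge\gamma$ or if Assumption 3(b) holds.*

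*Proof.* Here $\omega(x)=\eta_0+(1-2\eta_0)\Pr(y=1\mid x)$. Take $\omega_+=1-\eta_0$ and $\omega_-=\eta_0$. ∎

By Stam's inequality, Assumption 3(b) covers all invertible affine images of products of Gaussian, logistic and Laplace laws.

For general log-concave marginals, random label noise actually helps. With $\eta_0=0$, the uniform distribution on $[-1,1]^d$ is the positive class of $2d$ different instances, obtained by doubling the cube across one of its facets. For small $\epsilon$, a list of halfspaces must then have at least $2d$ entries. With any fixed $\eta_0\in(0,\frac12)$, one entry suffices.

### 4.2 A lower bound for weak bias

A statistical query of tolerance $\tau$ specifies $F:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_QF$ up to an adversarial error of at most $\tau$. The formal version of Theorem 3 is proved in Appendix A.3.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for each fixed $\beta\in(0,c]$. There is a distribution over instances satisfying Assumptions 1, 2 and 3(a), with $\gamma=\beta$, $\omega_\pm=(1\pm\beta)/2$, $\nu=0$ and $s=d$, on which any algorithm making at most $d^{c/\beta}$ queries of tolerance at least $d^{-c/\beta}$ finds a halfspace of error at most $1/10$ with probability $o(1)$ as $d\to\infty$.*

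### 4.3 Proof of Theorem 5

The proof combines three guarantees, each stated under Assumptions 1 and 2.

**Theorem 11.** *For every $\rho\in(0,1)$, the parameters of Initialize can be chosen so that the following holds whenever $\nu\le c$. With probability $1-\delta'$, its output contains a function within distance $\rho$ of $\ell^*$. It uses $Cs^{m+1}\log(d/\delta')$ samples, and its running time and output size are at most $(d\log\frac2{\delta'})^C$. The constants depend on $\gamma$ and $\rho$.*

**Theorem 12.** *Suppose that Assumption 3 holds. For every $r>0$ there are $h>0$ and $\rho\in(0,r]$ such that the following holds whenever $\nu\le c$. If all members of $\mathcal L$ have unit gradient and one is within $\rho$ of $\ell^*$, then with probability $1-\delta'$ the output of Select is within $r$ of $\ell^*$. It uses $C\log(|\mathcal L|/\delta')$ samples. The constants depend on $\gamma$ and $r$.*

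**Theorem 13.** *The parameters of Refine can be chosen so that the following holds whenever $\nu\le c\epsilon$. If $\|\nabla\ell_0\|=1$ and $\|\ell_0-\ell^*\|\le r_0/2$, then with probability $1-\delta'$ its output has error at most $\epsilon$. It runs in polynomial time and uses $C\frac s\epsilon\log(d/\delta')$ samples.*

*Proof of Theorem 5.* Take $r_0$ from Theorem 13. Take $h$ and $\rho$ from Theorem 12 with $r=r_0/2$; in list mode take $\rho=r_0/2$. Apply Theorem 11 with this $\rho$, and choose $c_0$ small enough for all three theorems.

By a union bound, with probability $1-\delta$ the list contains a function within $\rho$ of $\ell^*$, Select returns one within $r_0/2$, and Refine succeeds. In list mode we need only the run from the candidate closest to $\ell^*$ to succeed, and this candidate is independent of the samples used by Refine. Adding the three costs gives the stated bounds. ∎

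## 5 Conclusion and Future Works

Under log-concave marginals, a fixed sampling bias between the two classes can replace labels altogether. Polynomial running time, attribute efficiency, the $1/\epsilon$ rate and linear noise tolerance are all retained.

Two questions remain. The first is the correct exponent: our upper bound grows much faster with $1/\beta$ than the lower bound of Theorem 10. The second is whether the rates may also vary smoothly within each class, in which case $Q$ is no longer log-concave on either side of the target.

## A Proof Details

Assumptions 1 and 2 are in force throughout the appendices, except in A.3. We repeatedly use Lemma 19 of Appendix C, which describes planar marginals of $\mu$.

### A.1 Analysis of Refine

Let $\ell_0$ be as in Theorem 13, and rescale the target to $\ell^\circ=\ell^*/(u\cdot w_0)$. Since $u\cdot w_0\ge1-r_0^2/8$ and $\|\ell^*\|\le C$, for small $r_0$ we have
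$$\nabla\ell^\circ\cdot w_0=1,\qquad\|\ell^\circ-\ell_0\|\le r_0 .$$
The next lemma shows that the expected update points toward $\ell^\circ$.

**Lemma 14.** *There are constants $B,C_1\ge1$ and $c_1>0$ such that the following holds if $r_0$ is small enough. Suppose that $r\le r_0$, $\nu\le cr$, $\nabla\ell\cdot w_0=1$ and $\|\ell-\ell^\circ\|\le r$. Put $b=Br$.*

1. *We have $\|G_b(\ell)\|\le C_1r$, and each coordinate of $\psi(\ell(x)/b)\tilde x$ has variance at most $Cr$ under $Q$.*
2. *If $\|\ell-\ell^\circ\|\ge r/2$, then $\langle G_b(\ell),\ell^\circ-\ell\rangle\ge c_1r^2$.*

*Proof.* The constant $B$ is fixed below, independently of $r_0$, and we take $r_0\le1/B$. By Lemma 19(e) applied to $\ell^\circ$, the function $\ell$ is $\gamma/2$-balanced. So Lemma 19(d) gives, for every affine $\Delta$,
$$\mathbb E_\mu\big[\Delta^2\,\mathbf 1\{|\ell|\le2b\}\big]\le Cb\|\Delta\|^2.\tag{A.1}$$
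This proves the variance bound. Taking $\Delta\equiv1$ shows that the band has mass at most $Cb$. Cauchy–Schwarz then gives $|\langle G_b(\ell),\Delta\rangle|\le Cb\|\Delta\|$, which proves Part 1.

For Part 2, let $\Delta=\ell^\circ-\ell$. Its gradient is a multiple of some unit vector $v\perp w_0$, and $|v\cdot\nabla\ell^\circ|\le r_0$. Let $p$ be the density of $(z,y)=(\ell^\circ(x),v\cdot x)$ under $\mu$. Then $\omega^*$ depends only on $z$. Also $\Delta=\Delta(y)$ is an affine function of $y$, with coefficient vector of norm $\|\Delta\|$, and $\ell=z-\Delta(y)$. We decompose $Z\langle G_b(\ell),\Delta\rangle=I_1+I_2+I_3$, where
$$I_1=\iint\omega^*(z)\,\Delta(y)\,\psi\Big(\frac{z-\Delta(y)}b\Big)\,p(0,y)\,dz\,dy,$$
$I_2$ is the same integral with $p(z,y)-p(0,y)$ in place of $p(0,y)$, and $I_3=\mathbb E_\mu[(\omega-\omega^*)\Delta\,\psi(\ell/b)]$.

*The jump.* The function $\psi$ is even and integrates to zero on each half-line. Therefore
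$$\int\omega^*(z)\,\psi\Big(\frac{z-\Delta(y)}b\Big)dz=(\omega_+-\omega_-)\,b\,\Psi\big(\Delta(y)/b\big).$$
The product $\Delta\cdot b\Psi(\Delta/b)$ is nonnegative, and it equals $\Delta^2$ when $|\Delta|\le b$. By Lemma 19(b), $p(0,y)\ge c$ on an interval $J\subset[-C,C]$ of length at least $c$. Since $|\Delta(y)|\le r(1+|y|)$, a large constant $B$ ensures $|\Delta|\le b$ on $J$. Hence
$$I_1\ge c\int_J\Delta(y)^2\,dy\ge c\|\Delta\|^2\ge cr^2 .$$

*The variation of the density.* Let $Y=b^{-1/4}\ge1$. For $|y|\le Y$ we have $|\Delta(y)|\le2rY$, and the integrand of $I_2$ vanishes unless $|z|\le4bY$. By Lemma 19(c), this range contributes at most $CrY(bY)^2$. For $|y|>Y$, the variable $z$ ranges over an interval of length $4b$, and Lemma 19(a) bounds the contribution by $Crb/Y$. Thus $|I_2|\le Crb^{5/4}\le Cr^{9/4}$.

*The noise.* Since $\mathbb E_\mu(\omega-\omega^*)^2\le\nu$, Cauchy–Schwarz and (A.1) give $|I_3|\le Cr^2\sqrt{\nu/r}$.

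If $r_0$ and $\nu/r$ are small enough, then $|I_2|+|I_3|\le I_1/2$. As $Z\le1$, Part 2 follows. ∎

*Proof of Theorem 13.* Set $\alpha=\min\{c_1/C_1^2,\,1/(4C_1)\}$ and $\theta=\min\{\alpha c_1/4,\,1/8\}$. We show by induction that $\|\ell_k-\ell^\circ\|\le r_k$ as long as the estimates succeed. For $k<K$ we have $r_k>c\epsilon$, so the noise condition of Lemma 14 holds.

Consider the exact step $\ell'=\ell_k+\alpha G_{Br_k}(\ell_k)$. If $\|\ell_k-\ell^\circ\|\ge r_k/2$, Lemma 14 gives
$$\|\ell'-\ell^\circ\|^2\le(1-2\alpha c_1+\alpha^2C_1^2)\,r_k^2\le(1-\alpha c_1)\,r_k^2 .$$
Otherwise $\|\ell'-\ell^\circ\|\le3r_k/4$. In both cases $\|\ell'-\ell^\circ\|\le(1-2\theta)r_k$.

The vector $\mathcal H_s(\ell_k)-\ell^\circ$ has norm at most $2r_k$ and at most $2s+1$ nonzero entries. Hence $\ell^\circ\in\mathcal K_k$, and the projection $\Pi$ onto $\mathcal K_k$ satisfies $\|\Pi\ell'-\ell^\circ\|\le(1-2\theta)r_k$. Projections are firmly nonexpansive, and $\mathcal K_k$ has $\ell_1$-diameter at most $8\sqrt s\,r_k$. Therefore
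$$\|\ell_{k+1}-\Pi\ell'\|^2\le\alpha\big\langle\hat G_k-G_{Br_k}(\ell_k),\ \ell_{k+1}-\Pi\ell'\big\rangle\le\theta^2r_k^2 .$$
So $\|\ell_{k+1}-\ell^\circ\|\le r_{k+1}$, completing the induction. The output is within $2r_K$ of $\ell^\circ$, and has error at most $\epsilon$ by Lemma 19(e).

The failure probabilities sum to less than $\delta'$. By the variance bound of Lemma 14, step $k$ needs $C\frac s{r_k}\big(\log\frac d{\delta'}+K-k\big)$ samples. Since $1/r_k\le C(1-\theta)^{K-k}/\epsilon$, the total is at most $C\frac s\epsilon\log\frac d{\delta'}$. ∎

### A.2 Analysis of Initialize

We first turn the jump into an approximate linear relation among cumulants.

**Lemma 15.** *For every $\zeta>0$ there are $m\ge2$, $A\ge1$ and $\nu_0>0$, depending only on $\gamma$ and $\zeta$, such that if $\nu\le\nu_0$, then some $a_2,\dots,a_m\in[-A,A]$ satisfy*
$$\Big\|\kappa_2u+\sum_{j=2}^ma_j\,\kappa_{j+1}[u^{\otimes j}]\Big\|\le\zeta .$$

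*Proof.* For a small $b>0$, let $F(z)=b^{-1}\int_{-\infty}^z\Psi(z'/b)\,dz'$. Then $|F|\le1$, and $F$ vanishes outside $[-2b,2b]$. Hence $\mathbb E_QF(\ell^*)^2\le Cb$. If $\nu\le b^2$, Lemma 18(1) gives $\mathbb E_QF'(\ell^*)=S_b(\ell^*)\ge4c_2$.

By Lemma 19(a), the density of $\ell^*(x)$ under $Q$ is at most $CW$, where $W(z)=e^{-c|z|}$. Polynomials are dense in $L^2(W)$, because $W$ has an exponential moment. So there is a polynomial $f$ with $f(0)=F(0)$ and $\|f'-F'\|_{L^2(W)}$ as small as we wish. For $E=f-F$, integration by parts on each half-line gives $\int E^2W\le\frac2c\int|EE'|W$, and thus $\|E\|_{L^2(W)}\le\frac2c\|E'\|_{L^2(W)}$. We may therefore fix $f$, depending only on $\gamma$ and $b$, such that
$$\mathbb E_Qf'(\ell^*)\ge c_2,\qquad\mathbb E_Qf(\ell^*)^2\le Cb,$$
where $C$ does not depend on $b$. Let $m\ge2$ bound the degree of $f$.

For real $\tau$ near zero,
$$\mathbb E_Q\big[(x-\kappa_1)e^{\tau\ell^*}\big]=\mathbb E_Q\big[e^{\tau\ell^*}\big]\big(\nabla\Lambda_Q(\tau u)-\kappa_1\big)=\sum_{j\ge1}\frac{\mathbb E_Q[\tau^je^{\tau\ell^*}]}{j!}\,\kappa_{j+1}[u^{\otimes j}].$$
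Comparing coefficients of $\tau^n$ proves the following identity for monomials, and hence for $f$:
$$\mathbb E_Q\big[(x-\kappa_1)f(\ell^*)\big]=\sum_{j=1}^m\frac{\mathbb E_Qf^{(j)}(\ell^*)}{j!}\,\kappa_{j+1}[u^{\otimes j}].$$
By Cauchy–Schwarz and (2.1), the left side has norm at most $C\sqrt b$. Divide by $\mathbb E_Qf'(\ell^*)$, choose $b$ with $C\sqrt b/c_2\le\zeta$, and put $\nu_0=b^2$. The resulting coefficients are at most $C\int|f^{(j)}|W$ in absolute value, a bound depending only on $\gamma$ and $\zeta$. ∎

The next lemma uses only that $Q$ has bounded density with respect to $\mu$.

**Lemma 16.** *For every $m$ there is $\sigma\ge1$, depending only on $\gamma$ and $m$, such that $\|\kappa_n\|_\flat\le\sigma$ for $3\le n\le m+1$.*

*Proof.* Let $\Lambda_\mu$ and $\kappa_n^\mu$ be the cumulant generating function and the cumulants of $\mu$. Define symmetric tensors $P_n(x)$, polynomial in $x$, by
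$$e^{\lambda\cdot x-\Lambda_\mu(\lambda)}=\sum_{n\ge0}\langle P_n(x),\lambda^{\otimes n}\rangle .$$
Then $P_0=1$, and $\mathbb E_\mu P_n=0$ for $n\ge1$. Differentiating in $x_i$ gives $\partial_i\langle P_n,T\rangle=\langle P_{n-1},T[e_i]\rangle$ for $T=\lambda^{\otimes n}$, and hence for all symmetric $T$. Theorem 4 and induction on $n$ yield
$$\mathbb E_\mu\langle P_n,T\rangle^2\le C\sum_i\mathbb E_\mu\langle P_{n-1},T[e_i]\rangle^2\le C^n\|T\|_F^2 .$$
By duality, every $g\in L^2(\mu)$ satisfies
$$\|\mathbb E_\mu[gP_n]\|_F\le C^{n/2}\|g\|_{L^2(\mu)}.\tag{A.2}$$

Since $\partial_v\Lambda_\mu(\lambda)=\mathbb E_\mu[(v\cdot x)e^{\lambda\cdot x-\Lambda_\mu(\lambda)}]$, we have $\kappa^\mu_n[v]=(n-1)!\,\mathbb E_\mu[(v\cdot x)P_{n-1}]$. So (A.2) bounds $\|\kappa_n^\mu\|_\flat$.

Next let $W_n=\mathbb E_\mu[\omega P_n]/Z$, whose Frobenius norm is also bounded by (A.2). We have
$$\Lambda_Q(\lambda)-\Lambda_\mu(\lambda)=\log\Big(1+\sum_{n\ge1}\langle W_n,\lambda^{\otimes n}\rangle\Big).$$
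Expanding the logarithm writes $\kappa_n-\kappa_n^\mu$ as a linear combination of at most $2^n$ symmetrized products $W_{n_1}\otimes\dots\otimes W_{n_i}$ with $n_1+\dots+n_i=n$. The coefficients are at most $n!$ in absolute value. The Frobenius norm is multiplicative under tensor products and does not increase under symmetrization. Thus $\|\kappa_n-\kappa_n^\mu\|_\flat\le\|\kappa_n-\kappa_n^\mu\|_F$ is bounded in terms of $\gamma$ and $n$. ∎

**Lemma 17.** *Let $T$ be a symmetric tensor of order $j+1\ge3$ with $\|T\|_\flat\le\sigma$. With probability at least $\varphi(L+1)/2$, one repetition of Step 3 of Initialize, applied to $T$, adds a point within $4\xi$ of $T[u^{\otimes j}]$.*

*Proof.* Write $M=T[\Gamma]=\sum_I\Gamma_IT_I$, where the symmetric matrices $T_I$ are the slices of $T$. For unit $v$ we have $v^\top\big(\sum_IT_I^2\big)v=\|T[v]\|_F^2\le\sigma^2$. The matrix Gaussian series bound $\mathbb E\|M\|\le\big(2\ln(2d)\,\|\sum_IT_I^2\|\big)^{1/2}$ [Tro15] gives $\mathbb E\|M\|\le\sigma\sqrt{2\ln(2d)}$.

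Let $U=u^{\otimes(j-1)}$, $M_0=T[U]$ and $g=\langle\Gamma,U\rangle$. Then $\|M_0\|_F\le\sigma$ and $M_0u=T[u^{\otimes j}]$. Moreover $M=gM_0+M'$, where $g$ is standard normal and independent of $M'=T[\Gamma-gU]$. Jensen's inequality gives $\mathbb E\|M'\|\le\mathbb E\|M\|$. By Markov's inequality and independence, with probability at least $\varphi(L+1)/2$,
$$g\in[L,L+1]\qquad\text{and}\qquad\|M'\|\le2\sigma\sqrt{2\ln(2d)} .$$

On this event $\|M/L-M_0\|\le\xi$. By Weyl's inequality, $M_0$ has at least $\dim V$ singular values above $\xi$, so $\dim V\le\sigma^2/\xi^2$. The vector $Mu/L$ is within $2\xi$ of $V$, so $M_0u$ is within $3\xi$ of $V$. The projection of $M_0u$ onto $V$ lies in $\sigma\mathbb B_2$, and is therefore within $\xi$ of the net. ∎

*Proof of Theorem 11.* We fix $\zeta\in(0,1)$ below, and then take $m,A,\sigma$ from Lemmas 15 and 16.

Each cumulant entry is a fixed polynomial in moments of order at most $m+1$. The corresponding monomials have bounded mean and variance under $Q$. So Step 1 needs $C\eta^{-2}\log(d/\delta')\le Cs^{m+1}\log(d/\delta')$ samples. Since $L^2\le C\log d$, we have $1/\varphi(L+1)\le d^C$. Each net has constant size, and the bounds on time and list size follow.

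Suppose that Step 1 succeeds. By Lemma 16 the programs in Step 2 are feasible, and their solutions satisfy $\|T_j-\kappa_{j+1}\|_\infty\le2\eta$. By Lemma 17, with probability $1-\delta'/2$ every $N_j$ contains a point $v_j$ within $4\xi$ of $T_j[u^{\otimes j}]$. Round the coefficients $a_j$ of Lemma 15 toward zero to grid points $a_j'$, and let $v=\sum_ja_j'v_j$. Then
$$\Big\|v-\sum_ja_jT_j[u^{\otimes j}]\Big\|\le m(\sigma+4A)\xi=\zeta .$$
Since $\|u\|_1\le\sqrt s$, we also have
$$\Big\|(\hat\kappa_2-\kappa_2)u+\sum_ja_j(T_j-\kappa_{j+1})[u^{\otimes j}]\Big\|_\infty\le3mA\,\eta\,s^{m/2}=\frac\zeta{\sqrt s}.$$
Together with Lemma 15, these show that $u$ satisfies (3.1) for this $v$.

Let $w$ be the solution found, and put $e=w-u$. Then $\|e\|_1\le2\sqrt s$ and $\hat\kappa_2e\in4\zeta\mathbb B_2+(2\zeta/\sqrt s)\mathbb B_\infty$. By (2.1),
$$c\|e\|^2\le e^\top\kappa_2e\le4\zeta\|e\|+4\zeta+4\eta s\le4\zeta\|e\|+8\zeta .$$
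So $\|e\|\le C\sqrt\zeta$, where $C$ depends only on $\gamma$. Choose $\zeta$ to make this at most $\rho/4$. Then $w/\|w\|$ is within $\rho/2$ of $u$, and some offset in Step 5 is within $\rho/2$ of $t$. ∎

### A.3 Proof of Theorem 10

All constants in this subsection are absolute. Let $C_F$ be as in Lemma 20, and put $m=\lfloor1/(64C_F^2\beta)\rfloor$. We assume that $\beta\le1/12$ and $m\ge1$.

*Hiding the jump from $m$ moments.* Let $\chi$ be the centered normal density with standard deviation $a=1/(2C_F\sqrt m)$, and let
$$\mathcal G=\{4\,g_0*\chi:\ \|g_0\|_\infty\le1\}.$$
Each $g\in\mathcal G$ satisfies $|g|\le4$ and $|g''|\le8/a^2=32C_F^2m$. We claim that some $g\in\mathcal G$ satisfies
$$\int g\,(1+\beta\,\mathrm{sign})\,P\varphi=\int\mathrm{sign}\cdot P\varphi\qquad\text{for all polynomials }P\text{ of degree at most }m.\tag{A.3}$$

As $g$ ranges over $\mathcal G$, the left sides form a convex set of linear functionals on a finite-dimensional space. This set is compact, by weak-$*$ compactness of the unit ball of $L^\infty$. By separation, it suffices to find, for each $P$, some $g$ making the left side at least the right side.

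Let $F=P\varphi$ and $g=4\,\mathrm{sign}(F)*\chi$. Lemma 20 gives $\|F*\chi-F\|_1\le a\|F'\|_1\le\|F\|_1/2$. Hence
$$\int gF=4\int\mathrm{sign}(F)\,(F*\chi)\ge2\|F\|_1 .$$
The left side of (A.3) is then at least $(2-4\beta)\|F\|_1$, while the right side is at most $\|F\|_1$. This proves the claim.

*The instances.* Fix $g$ satisfying (A.3), and let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$. For a uniformly random unit vector $u$, take $\ell^*(x)=u\cdot x$, $\omega=\omega^*$ and
$$\mu_u(dx)\propto\big(1-\beta g(u\cdot x)\big)\,\mathcal N(dx).$$
This distribution is log-concave, because $(\log(1-\beta g))''\le2\beta|g''|\le1$. It lies between $\mathcal N/2$ and $2\mathcal N$, so the assumptions hold with $\gamma=\beta$.

The observed distribution has density $R(u\cdot x)$ with respect to $\mathcal N$, where $R=(1+\beta\,\mathrm{sign})(1-\beta g)$. Indeed, (A.3) says that the Hermite coefficients of $R-1$ vanish in degrees $0,\dots,m$. In particular $R$ is correctly normalized. Also $|R-1|\le1$.

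*The queries.* Put $R_u(x)=R(u\cdot x)-1$. The Hermite expansion gives $|\langle R_u,R_{u'}\rangle|\le|u\cdot u'|^{m+1}$ in $L^2(\mathcal N)$. For a query $F$ and an independent copy $u'$ of $u$, Cauchy–Schwarz gives
$$\mathbb E_u\langle F,R_u\rangle^2=\big\langle F\otimes F,\ \mathbb E_uR_u\otimes R_u\big\rangle\le\big(\mathbb E\langle R_u,R_{u'}\rangle^2\big)^{1/2}\le\Big(\frac{2m+2}d\Big)^{(m+1)/2}.$$

Fix the algorithm's randomness and answer each query by $\mathbb E_{\mathcal N}F$. Suppose that there are at most $d^{m/8}$ queries, of tolerance at least $d^{-m/8}$. By Markov's inequality and a union bound, all these answers are valid with probability $1-o(1)$ over $u$.

The output of this run does not depend on $u$. With probability $1-o(1)$, its unit normal has inner product $o(1)$ with $u$. It then disagrees with the target on $\mathcal N$-mass $\frac12-o(1)$, and hence on $\mu_u$-mass at least $\frac14-o(1)$. Since $m=\Omega(1/\beta)$, the theorem follows. ∎

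## B The Structure of $S_b(\ell)$

Among balanced hyperplanes, only those near the target have a large edge score.

**Lemma 18.** *There is a constant $c_2>0$ such that, for every $\gamma'>0$, there are $b_0,C'>0$ depending on $\gamma$ and $\gamma'$ with the following property. Let $b\le b_0$ and $\nu\le b^2$.*

1. *$S_b(\ell^*)\ge4c_2$.*
2. *If $\ell$ is $\gamma'$-balanced, $\|\nabla\ell\|=1$ and $S_b(\ell)\ge c_2$, then $\|\ell-\ell^*\|\le C'b$.*

*Proof.* Let $\ell$ be balanced with unit gradient; constants may depend on its balance. Choose a unit vector $v\perp\nabla\ell$ such that $u$ lies in the span of $\nabla\ell$ and $v$. Let $p$ be the density of $(z,y)=(\ell(x),v\cdot x)$ under $\mu$, and write $\ell^*=\alpha_1z+\alpha_2y+\alpha_3$, where $\alpha_1^2+\alpha_2^2=1$.

Replacing $\omega$ by $\omega^*$ changes $ZS_b(\ell)=b^{-1}\mathbb E_\mu[\omega\Psi(\ell/b)]$ by at most $\nu/b\le b$. Replacing $p(z,y)$ by $p(0,y)$ then changes it by at most $Cb$, by Lemma 19(c). Since $\Psi$ is odd, we obtain
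$$\Big|ZS_b(\ell)-(\omega_+-\omega_-)\int H(y)\,p(0,y)\,dy\Big|\le Cb,\tag{B.1}$$
where
$$H(y)=\frac1b\int\mathbf 1\{\alpha_1z+\alpha_2y+\alpha_3\ge0\}\,\Psi(z/b)\,dz .$$

For $\ell=\ell^*$ we have $H\equiv1$. By Lemma 19(b), $\gamma\int p(0,y)\,dy\ge5c_2$ for some $c_2$ depending only on $\gamma$. This proves Part 1.

For Part 2, (B.1) gives $\int H(y)p(0,y)\,dy\ge c$. If $\alpha_1\le0$ then $H\le0$ everywhere, so we must have $\alpha_1>0$. Moreover $H\le1$, and $H$ vanishes outside the interval $J=\{y:|\alpha_2y+\alpha_3|\le2b\}$. Hence $\int_Jp(0,y)\,dy\ge c$. By Lemma 19(a), $J$ contains two points of $[-C,C]$ at distance at least $c$. This forces $|\alpha_2|,|\alpha_3|\le Cb$. Finally $0\le1-\alpha_1\le\alpha_2^2$ and $\|\ell\|\le C$, so $\|\ell^*-\ell\|\le Cb$. ∎

*Proof of Theorem 12.* We choose first $h$, then $\rho$, and then the bound on $\nu$, each sufficiently small. The estimated quantities are means of bounded variables, which gives the sample bound. Suppose that all estimates succeed.

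Let $\ell'\in\mathcal L$ be within $\rho$ of $\ell^*$. Since $\Psi$ is $1$-Lipschitz, Lemma 18(1) gives
$$S_h(\ell')\ge4c_2-C\rho/h^2\ge3c_2 .$$
In case (a), Lemma 19(e) shows that each side of $\ell'$ has $Q$-mass at least $\gamma^2-\nu-C\rho\ge3\gamma^2/4$. So $\ell'$ is not discarded. In either case, the output $\ell$ therefore satisfies $S_h(\ell)\ge c_2$.

It remains to show that $\ell$ is $\gamma'$-balanced for some $\gamma'$ independent of $h$. Lemma 18(2) then gives $\|\ell-\ell^*\|\le C'h\le r$.

In case (a), each side of $\ell$ has $Q$-mass at least $\gamma^2/4$, and thus $\mu$-mass at least $Z\gamma^2/4\ge\gamma^4/8$.

In case (b), let $q$ be the density of $\ell(x)$ under $\mu$. From $S_h(\ell)\ge c_2$ we get $\mu(|\ell|\le2h)\ge ch$. So $q(z)\ge c$ for some $|z|\le2h$. By Cauchy–Schwarz and the bound on the Fisher information,
$$q(z)^2\le\Big(\int_z^\infty|q'|\Big)^2\le C\mu(\ell\ge z),$$
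and likewise $q(z)^2\le C\mu(\ell\le z)$. As $q\le C$, each side of $\ell$ has mass at least $c-Ch\ge c/2$. ∎

## C Useful Lemmas

We use two standard facts about an isotropic log-concave density $p$ on $\mathbb R^2$. With absolute constants, $p\ge c$ on the disc of radius $1/9$ about the origin [LV07], and $p(x)\le Ce^{-c\|x\|}$ everywhere [KLT09].

**Lemma 19.** *Let $\ell$ be $\gamma'$-balanced with $1\le\|\nabla\ell\|\le2$. Let $v$ be a unit vector with $|v\cdot\nabla\ell|\le1/2$, and let $p$ be the log-concave density of $(\ell(x),v\cdot x)$ under $\mu$. With constants depending on $\gamma$ and $\gamma'$, we have $\|\ell\|\le C$ and the following.*

- *(a) $p(z,y)\le Ce^{-c(|z|+|y|)}$.*
- *(b) For some $|y_0|\le C$, we have $p\ge c$ on a disc of radius $c$ about $(0,y_0)$.*
- *(c) $\int|p(z,y)-p(0,y)|\,dy\le C|z|$ for all $z$.*
- *(d) $\mathbb E_\mu[\Delta^2\mathbf 1\{|\ell|\le2b\}]\le Cb\|\Delta\|^2$ for all affine $\Delta$ and $b\in(0,1]$.*
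- *(e) $\mu(\mathrm{sign}\,\ell\ne\mathrm{sign}(\ell+\Delta))\le C\|\Delta\|$ for all affine $\Delta$.*

*Proof.* Chebyshev's inequality and balance give $\|\ell\|\le C$. So $p$ has bounded mean, and its covariance lies between $cI$ and $CI$. The two facts above give (a). They also give a disc $D$ of radius $c$ about the mean $x_0$ on which $p\ge c$.

(b) By symmetry, assume that the first coordinate of $x_0$ is nonnegative. By (a) and balance, the set $\{z\le-c,\ \|(z,y)\|\le C\}$ has mass at least $\gamma'/2$, for suitable constants. It therefore contains a point $x_1$ with $p(x_1)\ge c$. The segment from $x_1$ to $x_0$ meets the line $z=0$ at a point $\lambda x_0+(1-\lambda)x_1$ with $\lambda\ge c$. By log-concavity, $p\ge c$ on the disc $\lambda D+(1-\lambda)x_1$ about this point.

(c) Let $R$ be the radius in (b). Fix $\lambda\in(0,\frac12]$ and $|z|,|z'|\le\lambda R/2$, and put $\pi(y)=(1-\lambda)y+\lambda y_0$. Then $(z,\pi(y))=(1-\lambda)(z',y)+\lambda(z'',y_0)$ for some $|z''|\le R$. Log-concavity, (a) and (b) give
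$$p(z,\pi(y))\ge p(z',y)^{1-\lambda}c^{\lambda}\ge(1-C\lambda)\,p(z',y).$$
Consequently,
$$\int\big(p(z',y)-p(z,y)\big)_+\,dy\le C\lambda+\int\big|p(z,\pi(y))-p(z,y)\big|\,dy .$$
Let $J_a=\{y:p(z,y)>a\}$. The last integral equals $\int_0^C|\pi^{-1}(J_a)\,\triangle\,J_a|\,da$. Each nonempty $J_a$ is an interval, and by (a) its endpoints are at most $C(1+\log(C/a))$ in absolute value. The map $\pi^{-1}$ moves each endpoint by at most $C\lambda(1+\log(C/a))$. So the integral is at most $C\lambda$.

Exchanging $z$ and $z'$ and adding, we get $\int|p(z,y)-p(z',y)|\,dy\le C\lambda$. For $0<|z|\le R/4$, take $z'=0$ and $\lambda=2|z|/R$. For larger $|z|$, the claim follows from (a).

(d) Choose $v\perp\nabla\ell$ such that $\nabla\Delta$ lies in the span of $\nabla\ell$ and $v$. Then $\Delta=\alpha_1z+\alpha_2y+\alpha_3$ with $|\alpha_i|\le C\|\Delta\|$. Integrating $\Delta^2$ against (a) over $|z|\le2b$ gives the bound.

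(e) In the same coordinates, we may assume that $\|\Delta\|$ is small enough that $|\alpha_1|\le1/2$. A change of sign requires $|z|\le|\Delta|$, and hence $|z|\le2|\alpha_2y+\alpha_3|$. By (a), this region has mass at most $C\|\Delta\|$. ∎

The last lemma combines the Markov–Bernstein and restricted-range inequalities for the Gaussian weight.

**Lemma 20 ([Fre77]; see also [Lub07]).** *There is an absolute constant $C_F$ such that, for $m\ge1$, every real polynomial $P$ of degree at most $m$ satisfies*
$$\int|(P\varphi)'|\le\int|P'|\varphi+\int|zP|\varphi\le C_F\sqrt m\int|P|\varphi .$$
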